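# A Symmetric Indefinite Factorization with Bounded Multipliers and a Nearly Quadratic Pivot Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Cholesky algorithm of Cheng and Higham needs a symmetric indefinite factorization $PAP^T=LDL^T$ in which the entries of $L$ are bounded. The known deterministic pivoting strategies with this property make of order $n^3$ comparisons in the worst case. We show that the cubic cost is avoidable. We add a threshold to the bounded Bunch–Kaufman strategy and let each search resume from a stack left by earlier searches. In exact arithmetic, for every real symmetric $n\times n$ matrix, the resulting deterministic strategy gives $|l_{ij}|\le 2.73$ with $O(n^2\log^*n)$ comparisons, where $\log^*$ is the iterated logarithm. We also prove a lower bound for deterministic strategies that see the matrix only by locating and comparing column maxima and diagonal entries. Within this class our strategy is optimal up to a factor $O(\log^*n)$ for all thresholds close enough to 1, and exact bounded Bunch–Kaufman pivots require $\Omega(n^3)$ comparisons.

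**Key words.** symmetric indefinite factorization, rook pivoting, modified Cholesky factorization, amortized analysis

**AMS subject classifications.** 65F05, 68Q25

## 1. Introduction

A symmetric matrix $A\in\mathbb R^{n\times n}$ can be factorized in $n^3/3+O(n^2)$ operations as

$$PAP^T=LDL^T, \tag{1.1}$$

with $P$ a permutation matrix, $L$ unit lower triangular, and $D$ a direct sum of blocks of order 1 or 2. This count leaves out the search for the pivots. Two things may be asked of a pivoting strategy.

P1. The entries of $L$ should be bounded by a small constant.

P2. On every matrix, the search should cost asymptotically less than the elimination.

Both matter in the modified Cholesky algorithm of Cheng and Higham [6], which makes $A$ positive definite by altering $D$. Their bounds on the perturbation rest on (P1). Their objective of matching the cost of Cholesky factorization amounts to (P2).

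The Bunch–Parlett strategy [5] satisfies (P1), with $|l_{ij}|\le2.781$, but makes of order $n^3$ comparisons. The Bunch–Kaufman strategy [4] makes $O(n^2)$ comparisons but does not bound $L$. Cheng and Higham therefore use the bounded Bunch–Kaufman (BBK) strategy of Ashcraft, Grimes, and Lewis [2], the symmetric form of rook pivoting. It satisfies (P1) and is normally cheap, but its worst case is again cubic.

Two later approaches avoid the cubic search by giving up something else. Fang and O'Leary [7] first reduce $A$ to tridiagonal form by Aasen's method [1] and then factorize the tridiagonal matrix. This takes $O(n^2)$ comparisons, but it yields two triangular factors separated by a permutation instead of (1.1). Feng, Xiao, and Gu [8] choose pivots from a random projection of the Schur complement. With $O(n^2\log n)$ extra operations they obtain $|l_{ij}|=O(\sqrt n)$ with high probability. We know of no deterministic strategy that has been shown to satisfy both (P1) and (P2).

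The BBK strategy forgets each search as soon as it has found the pivot. We ask whether long searches can keep recurring when they are remembered, and we show that they cannot, provided that one test in the strategy is relaxed by a factor $\theta>1$. Our strategy examines $O(n\log^*n/(\theta-1))$ columns during the whole factorization (Theorem 3.2). Here $\log^*n$ is the number of applications of $\log_2$ needed to reduce $n$ to at most 1, so $\log^*n\le5$ for $n\le2^{65536}$. The relaxation need not weaken the bound on $L$: with $\theta=5/4$ we obtain $|l_{ij}|\le30/11<2.73$.

Thresholds in rook pivoting are familiar from sparse codes [10]. Keeping a search path on a stack is the idea of the nearest neighbor chain algorithm in cluster analysis [12]. There, however, the rest of the path remains valid after each step, whereas one elimination can change every entry of a matrix. Our main task is to limit how many stored entries the eliminations can destroy. We do this with a rank argument and Hadamard's inequality, which Wilkinson [13] and Foster [9] used to bound growth factors.

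The strategy is described in section 2 and analyzed in section 3. Section 4 contains the lower bound and section 5 some consequences. Arithmetic is exact throughout.

## 2. The pivoting strategy

It is convenient not to interchange rows and columns. Let $A^{(t)}$ be the Schur complement at the start of stage $t$, padded to order $n$ with zeros in the eliminated rows and columns. Thus $A^{(1)}=A$ and $A^{(N+1)}=0$, where $N\le n$ is the number of stages. Stage $t$ selects a set $S_t$ of one or two remaining indices. With

$$D_t=A^{(t)}(S_t,S_t),\qquad U_t=A^{(t)}(S_t,:),\qquad L_t=U_t^TD_t^{-1},$$

we have

$$A^{(t)}-A^{(t+1)}=L_tU_t=L_tD_tL_t^T. \tag{2.1}$$

If $S_t=\{i\}$ and column $i$ is zero, we take $L_t=e_i$. The factor $L$ in (1.1) is $P[L_1,\dots,L_N]$.

Within a stage we drop the superscript and write $\gamma_i=\max_j|a_{ji}|$. A *scan* of column $i$ returns $\gamma_i$, a row index at which it is attained, and $|a_{ii}|$. It takes fewer than $n$ comparisons.

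Let $0<\alpha<1$ and $\theta\ge1$, with $\alpha^2\theta<1$. We call a pivot *admissible* if it is either

- $\{i\}$, where $|a_{ii}|\ge\alpha\gamma_i$, or
- $\{i,r\}$, where $|a_{ii}|<\alpha\gamma_i$, $\ |a_{rr}|<\alpha\gamma_r$, $\ |a_{ri}|=\gamma_i$, and $\gamma_r\le\theta\gamma_i$.

The BBK strategy uses these tests with $\theta=1$ and $\alpha=(1+\sqrt{17})/8$.

**Lemma 2.1.** *Let*

$$\beta=\max\left\{\frac1\alpha,\ \frac{\theta(1+\alpha)}{1-\alpha^2\theta}\right\}.$$

*For an admissible pivot the entries of $L_t$ have magnitude at most $\beta$, and $\|D_t^{-1}\|_2\le\beta/\gamma_i$ if $\gamma_i>0$. A $2\times2$ admissible pivot satisfies $\kappa_2(D_t)\le(1+\alpha\theta)^2/(1-\alpha^2\theta)$.*

*Proof.* The $1\times1$ case is immediate. In the $2\times2$ case, $|\det D_t|\ge(1-\alpha^2\theta)\gamma_i^2$. The two entries in row $k$ of $L_t$, multiplied by $\det D_t$, are $a_{ki}a_{rr}-a_{kr}a_{ri}$ and $a_{kr}a_{ii}-a_{ki}a_{ri}$. Each has magnitude at most $\theta(1+\alpha)\gamma_i^2$. Finally, $D_t$ and its adjugate have 2-norm at most $(1+\alpha\theta)\gamma_i$, and $1+\alpha\theta\le\theta(1+\alpha)$. □

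By (2.1), the largest entry of the Schur complement grows by a factor at most $1+1/\alpha$ in a $1\times1$ stage and at most $1+2\beta$ in a $2\times2$ stage. For

$$\alpha=1/2,\qquad\theta=5/4, \tag{2.2}$$

we obtain $\beta=30/11$, $\kappa_2(D_t)<3.85$ for $2\times2$ pivots, and a growth factor of at most $3^{n-1}$. The corresponding BBK bounds are approximately $2.78$, $4.56$, and $2.57^{n-1}$. They are recovered by keeping the BBK value of $\alpha$ and letting $\theta\to1$.

A threshold alone does not give (P2). Let $A$ be tridiagonal, of even order, with zero diagonal and $a_{k,k+1}=(2\theta)^k$. The only admissible pivot is $\{n-1,n\}$, and eliminating it leaves the leading submatrix unchanged. A search that always starts from column 1 therefore makes about $n^2/4$ scans.

Our strategy keeps a stack of *records* $(i,j,x,y)$. A record states that, when it was made, $x=\gamma_i=|a_{ji}|$ and $y=\gamma_j$. The stack is initially empty and is retained from one stage to the next.

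**Algorithm SR (stacked rook pivoting).** *Given $\alpha$, $\theta>1$, and the stack, this algorithm selects the pivot for one stage.*

```
% Find a starting column i.
while i is undefined and the stack is not empty
    pop the top record (j, k, x, y); scan columns j and k
    if γ_j ≥ x/2, i := j; else if γ_k ≥ x/2, i := k; end
end
if i is undefined, let i be the first remaining index and scan it; end

% Search from column i.
if |a_ii| ≥ α γ_i
    select {i}
else
    repeat
        r := the row index returned by the scan of i; scan column r
        if |a_rr| ≥ α γ_r
            select {r}
        else if γ_r ≤ θ γ_i
            select {i, r}
        else
            if the stack is empty or γ_i ≥ 2 (y of the top record)
                push (i, r, γ_i, γ_r)
            end
            i := r
        end
    until a pivot is selected
end
```

We call the assignment $i:=r$ a *move*. Each move multiplies $\gamma_i$ by more than $\theta$, so the search ends, and the pivot it selects is admissible. We need three further properties.

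1. Every record has $0<x\le y$. If $(i',j',x',y')$ lies above $(i,j,x,y)$ on the stack, then $x'\ge2y$.

2. During the search, $\gamma_i\ge y$ for every record on the stack. This holds for the starting column by property 1, and moves preserve it. Since also $\gamma_r\ge\gamma_i$, Lemma 2.1 gives

$$y\,\|D_t^{-1}\|_2\le\beta \tag{2.3}$$

for every record that is on the stack when pivot $t$ is selected.

3. If $\nu$ records are pushed in all, the total number of scans is at most

$$(\nu+n)\bigl(3+\lceil1/\log_2\theta\rceil\bigr). \tag{2.4}$$

To see the last property, note that a move pushes nothing only if $y\le\gamma_i<2y$ for the top record. Within a stage, at most $\lceil1/\log_2\theta\rceil$ such moves can occur in succession, and there are at most $\nu+n$ such runs in all. The remaining scans number at most three per record and two per stage.

## 3. The cost of the search

It remains to bound $\nu$. Suppose that a record $(i,j,x,y)$ is pushed at stage $s$ and popped at stage $t$. If it is never popped, put $t=N+1$. Its *lifetime* is $\{s,\dots,t-1\}$, the set of stages whose pivots are selected while it is on the stack. Any two lifetimes are nested or disjoint.

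We call the record *lost* if columns $i$ and $j$ of $A^{(t)}$ both have $\infty$-norm less than $x/2$. A record that is not lost supplies a starting column, so there are at most $n$ of those. For a lost record, the symmetric matrix $B=A^{(s)}-A^{(t)}$ satisfies

$$|b_{ij}|\ge\tfrac12x,\qquad\|Be_i\|_\infty\le\tfrac32x,\qquad\|Be_j\|_\infty\le\tfrac32y. \tag{3.1}$$

A *chain* is a set of lost records that are on the stack together. The next lemma bounds the size of a chain in two ways. The first bound reflects the fact that destroying many entries of widely different magnitudes takes an update of high rank. The second shows that stages far from the endpoints of the lifetimes contribute little to that rank.

**Lemma 3.1.** *Let $\beta\le8$, and consider a chain whose lifetimes each contain at most $T$ stages.*

(a) *The chain has at most $32T$ records.*

(b) *Divide the stages into consecutive blocks of length $d\ge1$, where $T\le2^d$. Mark every block that contains the first or last stage of a lifetime in the chain. If $q$ blocks are marked, the chain has at most*

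$$48\,qd+\frac{32\,T(10+\log_2T)}{d}$$

*records.*

*Proof.* Keep the first, ninth, seventeenth, … records, counting from the bottom, and call them $(i_k,j_k,x_k,y_k)$, $k=1\colon m$. The original chain has at most $8m$ records. The lifetimes satisfy $I_1\supseteq\dots\supseteq I_m$, and by property 1,

$$y_k\ge x_k\ge256^{\,k-l}y_l\qquad(k>l). \tag{3.2}$$

By (2.1), the matrix in (3.1) for record $k$ is $B_k=\sum_{\tau\in I_k}L_\tau U_\tau$.

*A well conditioned matrix.* Define $M\in\mathbb R^{m\times m}$ by

$$M_{kl}=\frac{16^{k-l}}{x_k}\,e_{i_k}^TB_{\min(k,l)}\,e_{j_l}.$$

Then $|M_{kk}|\ge1/2$. We also have $|M_{kl}|\le\frac32\,16^{-|k-l|}$. For $k<l$ this follows from the second inequality in (3.1), and for $k>l$ from the third together with (3.2). The off-diagonal part of $M$ thus has 1-norm and $\infty$-norm, and hence 2-norm, at most $1/5$. Therefore

$$\sigma_{\min}(M)\ge3/10. \tag{3.3}$$

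*A decomposition of $M$.* For $\tau\in I_1$, let $h=h(\tau)$ be the largest $k$ such that $\tau\in I_k$. Put $R=\sum_{\tau\in I_1}|S_\tau|\le2T$. We define six $R\times m$ matrices, each having a block of $|S_\tau|$ rows for every $\tau\in I_1$. For $k\le h$ let

$$F_{\tau k}=\frac{U_\tau e_{i_k}}{x_k},\qquad G_{\tau k}=\frac{U_\tau e_{j_k}}{y_k},\qquad X_{\tau k}=16^{k-h}F_{\tau k},\qquad Y_{\tau k}=16^{h-k}\frac{y_k}{y_h}\,G_{\tau k},$$

and for $k>h$ let

$$V_{\tau k}=16^{h-k}L_\tau^Te_{j_k},\qquad W_{\tau k}=16^{k-h}\frac{y_h}{x_k}\,L_\tau^Te_{i_k}.$$

All other entries are zero. Let $\Delta=\operatorname{diag}(y_{h(\tau)}D_\tau^{-1})$.

Stage $\tau$ contributes $16^{k-l}x_k^{-1}e_{i_k}^TL_\tau D_\tau L_\tau^Te_{j_l}$ to $M_{kl}$ precisely when $\min(k,l)\le h$. Separating the three cases $k\le h<l$; $\ k,l\le h$; and $l\le h<k$ gives

$$M=X^TV+X^T\Delta Y+W^TY. \tag{3.4}$$

Hence $m=\operatorname{rank}M\le\operatorname{rank}X+\operatorname{rank}Y\le2R\le4T$, which proves (a).

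For (b) we need some norm bounds. By (3.2) and Lemma 2.1, the entries of $V_{\tau k}$ and $W_{\tau k}$ have magnitude at most $8\cdot16^{h-k}$ for $k>h$. Using also (2.3), we get

$$\|V\|_2,\ \|W\|_2\le\tfrac8{15}\sqrt R,\qquad\|\Delta\|_2\le8. \tag{3.5}$$

*The minors of $F$ and $G$.* Let $\widehat L$ be the submatrix of $[L_\tau]_{\tau\in I_1}$ in the rows $\bigcup_{\tau\in I_1}S_\tau$, taken in pivot order. It is unit lower triangular of order $R$. Column $k$ of $\widehat LF$ is a subvector of $B_ke_{i_k}/x_k$, so its entries have magnitude at most $3/2$.

Up to sign, a minor of $F$ is the determinant of the identity matrix with some of its columns replaced by columns of $F$. Multiplying that matrix by $\widehat L$ preserves its determinant and produces a matrix with entries of magnitude at most 8. By Hadamard's inequality, every minor of $F$ has magnitude at most

$$(64R)^{R/2}. \tag{3.6}$$

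The same argument applies to $G$, with $B_ke_{j_k}/y_k$ in place of $B_ke_{i_k}/x_k$.

*Low rank approximation of $X$ and $Y$.* The function $h$ is constant on each run of consecutive stages lying in unmarked blocks. The first and last stages of $I_1$ lie in marked blocks, so $I_1$ contains fewer than $q$ maximal such runs. Form $X'$ from $X$ by setting to zero

- the rows belonging to marked blocks, of which there are at most $2qd$;
- for each of these runs, the columns $k$ with $h-d<k\le h$, of which there are at most $qd$ in all.

Then $\operatorname{rank}(X-X')\le3qd$, and every nonzero entry of $X'$ has $k\le h(\tau)-d$.

The matrix $X$ is obtained from $F$ by scaling rows and columns. A nonzero minor of $X'$ of order $\rho$ is therefore the corresponding minor of $F$ times the product of the scale factors of its rows and columns. Some term in the expansion of this minor is nonzero. Pairing rows with columns as in that term shows that the product of scale factors is at most $16^{-d\rho}$.

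There are at most $2^{R+m}\le8^R$ minors of order $\rho$, and the sum of their squares is at least $\sigma_1(X')^2\cdots\sigma_\rho(X')^2$. So (3.6) gives

$$\sigma_\rho(X')^{2\rho}\le(512R)^R\,2^{-8d\rho},$$

where $\sigma_\rho=0$ if $\rho>\min(R,m)$. Take $\rho=\lceil R\log_2(512R)/d\rceil$. Then $\sigma_\rho(X')\le\eta:=2^{-7d/2}$, and consequently

$$X=X_0+X_1,\qquad\|X_0\|_2\le\eta,\qquad\operatorname{rank}X_1\le3qd+\rho-1.$$

The matrix $Y$ is likewise a row and column scaling of $G$, and its scale factors satisfy $16^{h-k}y_k/y_h\le16^{k-h}$ for $k\le h$, by (3.2). Hence $Y=Y_0+Y_1$ with the same bounds.

*Conclusion.* Substituting in (3.4) gives

$$M=\bigl[X_1^T(V+\Delta Y)+(X_0^T\Delta+W^T)Y_1\bigr]+\bigl[X_0^TV+X_0^T\Delta Y_0+W^TY_0\bigr].$$

By (3.5) and $R\le2^{d+1}$, the second bracket has 2-norm at most

$$\tfrac{16}{15}\eta\sqrt R+8\eta^2\le\tfrac{16\sqrt2}{15}\,2^{-3d}+8\cdot2^{-7d}<0.26.$$

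In view of (3.3), the first bracket is nonsingular. Thus

$$m\le2(3qd+\rho-1)\le6qd+4T(10+\log_2T)/d,$$

and (b) follows. □

We now divide the lost records into chains. Part (a) alone would give $\nu=O(n\log n)$, with a contribution $O(n)$ from each dyadic time scale. Part (b) covers exponentially many scales for the same price.

**Theorem 3.2.** *Let $1<\theta\le2$, and let $\alpha$ be such that $\alpha^2\theta<1$ and $\beta\le8$. For every symmetric $A\in\mathbb R^{n\times n}$ with $n\ge2$, Algorithm SR in exact arithmetic produces a factorization (1.1) with $\max_{i,j}|l_{ij}|\le\beta$ using*

$$O\!\left(\frac{n\log^*n}{\theta-1}\right)\text{ scans and hence }O\!\left(\frac{n^2\log^*n}{\theta-1}\right)\text{ comparisons.}$$

*The implied constants are absolute.*

*Proof.* A dyadic interval of order $p$ is a set $\{a2^p+1,\dots,(a+1)2^p\}$, where $a\ge0$ is an integer. Assign each lost record to the smallest dyadic interval $J$ that contains its lifetime. The lifetimes assigned to $J$ have a stage in common, since they all equal $J$ if $p=0$ and all meet both halves of $J$ otherwise. The records assigned to $J$ therefore form a chain.

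The intervals of a given order that receive records have total length at most $2n$, because at least half of each lies in $\{1,\dots,N\}$. By Lemma 3.1(a), the orders $0,\dots,6$ account for at most $448n$ records.

Define $p_0=6$ and $p_{k+1}=2^{p_k/2}$, giving the sequence $6,8,16,256,\dots$. Fix $k$, and consider all intervals $J$ whose order satisfies $p_k<p\le p_{k+1}$. We apply Lemma 3.1(b) to each of them with $T=2^p$. The blocks are the dyadic intervals of length $d=2^{p_k}=p_{k+1}^2$, so that $T\le2^d$. Let $q_J$ be the number of blocks marked for $J$.

Number the blocks consecutively. Give each of these records the *type* $(u,v)$ if its lifetime begins in block $u$ and ends in block $v$. Then $u<v$, and the type determines $J$. Since lifetimes are nested or disjoint, no two types satisfy $u<u'<v<v'$. The types are thus the edges of an outerplanar graph on $\lceil N/d\rceil$ vertices. Such a graph on $b\ge2$ vertices has at most $2b-3$ edges, so there are at most $2n/d$ types. Each type marks two blocks for a single $J$, whence

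$$\sum_Jq_J\le4n/d.$$

The number of records assigned to these intervals is therefore at most

$$192n+\sum_{p=p_k+1}^{p_{k+1}}\frac{64n(10+p)}{p_{k+1}^2}\le192n+64n\,\frac{10+p_{k+1}}{p_{k+1}}\le336n.$$

The numbers $f_k=p_k/4$ satisfy $f_1=2$ and $f_{k+1}\ge2^{f_k}$ for $k\ge1$. So $\log^*n$ values of $k$ cover all the remaining orders. Including the records that are not lost, we have

$$\nu\le449n+336n\log^*n.$$

The result follows from (2.4), since $\log_2\theta\ge\theta-1$ for $1\le\theta\le2$. □

We have made no attempt to optimize the constants. Lemma 3.1(a) also shows that the stack needs only $O(n)$ storage.

## 4. A lower bound

The bound in Theorem 3.2 deteriorates as $\theta\to1$. We now show that this is unavoidable for strategies that work by scanning columns.

A *scan strategy* is a deterministic strategy whose decisions depend on the matrix only through

- the row indices returned by its scans, and
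- the outcomes of tests $\xi\le c\,\xi'$, where $\xi$ and $\xi'$ are magnitudes returned by its scans and $c$ belongs to a fixed finite set $\mathcal C$ of positive numbers.

It may scan any columns in any order, and it may remember everything from earlier stages. The BBK strategy and Algorithm SR are scan strategies. Strategies that read other entries or form linear combinations of columns are not covered.

**Theorem 4.1.** *There are absolute constants $c_0>0$, $\theta_0>1$, and $n_0$ with the following property. Let $1\le\theta\le\theta_0$, and let $n\ge n_0$ be even. Every scan strategy that always selects admissible pivots makes at least*

$$c_0\,n\min\{n,\ 1/(\theta-1)\}$$

*scans on some symmetric matrix of order $n$, counting only scans of Schur complements of order at least $n/2$. For $\theta=1$ the minimum is understood to be $n$.*

In particular, no scan strategy can find exact BBK pivots with $o(n^3)$ comparisons on all matrices. For $1<\theta\le\theta_0$, Algorithm SR is within a factor $O(\log^*n)$ of the bound. This follows from Theorem 3.2 when $\theta-1\ge1/n$. For smaller $\theta$ it follows from the fact that a stage has fewer than $n$ moves, so that there are $O(n^2)$ scans in all.

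The proof hides a long search path from the strategy, as is usual in lower bounds for local search [11]. The additional point is that the path can be placed in a matrix of bounded rank, so that a new path can be presented every few stages. For this we use Assouad's theorem [3]: if $(Z,\operatorname{dist})$ is a doubling metric space and $0<s<1$, then $(Z,\operatorname{dist}^s)$ has a bi-Lipschitz embedding in a finite-dimensional Euclidean space. Taking $Z=\mathbb Z$ and $s=1/4$ gives absolute constants $r_0$ and $\Lambda$ and points $z_a\in\mathbb R^{r_0}$ such that

$$|a-b|\le\|z_a-z_b\|_2^4\le\Lambda|a-b|\qquad(a,b\in\mathbb Z). \tag{4.1}$$

*Proof of Theorem 4.1.* We may assume that $1,\theta\in\mathcal C$. Let $n=2m$, and consider matrices

$$A=\begin{bmatrix}0&B\\B^T&0\end{bmatrix},\qquad B\in\mathbb R^{m\times m}. \tag{4.2}$$

A scan of $A$ examines a *line* of $B$, that is, a row or a column. If $B$ has no zero line, the admissible pivots correspond to the entries of $B$ that have largest magnitude in one of their two lines and are within a factor $\theta$ of the largest in the other. Eliminating such a pivot preserves the form (4.2) and performs one step of Gaussian elimination on $B$.

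*A path of bounded rank.* Let $k$ be the largest integer with $k\le m/2$ and $(\Lambda+2)k(\theta-1)\le1$. We choose $\theta_0$ and $n_0$ so that $k\ge4$. For $a,b=1\colon k$ put

$$g_{ab}=\Lambda k+a+b-\|z_a-z_b\|_2^2\,\|z_{a+1}-z_b\|_2^2.$$

This matrix has positive entries and rank at most $\rho:=(r_0+2)^2+2$.

The subtracted term vanishes for $b=a$ and $b=a+1$. By (4.1), it is at least $\sqrt{u(u+1)}>u$ when $b=a+1+u$ or $a=b+u$ with $u\ge1$. It follows that the unique maximum of column $b$ is $g_{bb}$, that of row $a<k$ is $g_{a,a+1}$, and that of row $k$ is $g_{kk}$.

The sequence $g_{11},g_{12},g_{22},g_{23},\dots,g_{kk}$ increases in steps of 1 and ends at $(\Lambda+2)k$. Each term after the first is therefore more than $\theta$ times its predecessor. Hence $g_{kk}$ is the only admissible pivot.

*Removing ties.* Let $Q=\lfloor m/(2\rho)\rfloor$, and take $n_0\ge4\rho$ so that $Q\ge1$. For $p=1\colon Q$, pad $(g_{ab})$ with zeros to order $m-(p-1)\rho$. Write the result as $XY^T$, where $X$ and $Y$ have $\rho$ columns, and perturb $X$ and $Y$ slightly to obtain a matrix $G_p$.

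A small enough perturbation leaves the maxima of the first $k$ rows and columns in place. It also leaves every entry of the leading $k\times k$ block inadmissible, apart from $(k,k)$.

We choose the perturbation so that the following holds for every sequence of fewer than $\rho$ pivot positions. The entries of $G_p$ and of its successive (unpadded) Schur complements are nonzero, and no two of them that differ in position or in stage have a ratio of magnitudes in $\mathcal C$.

This excludes only a proper algebraic subset of the pairs $(X,Y)$. Indeed, any submatrix of $XY^T$ of order at most $\rho$ can be prescribed freely, so none of these entries vanishes identically. The ratio of two entries in different positions can be changed by scaling a line that contains just one of them. Two entries in the same position at different stages are not identically equal, and changing the original entry in that position shifts both by the same amount. So their ratio is not constant either.

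After any $\rho$ pivots, the Schur complement of $G_p$ is zero.

*The adversary.* We answer the strategy's queries in $Q$ phases of $\rho$ stages each. In phase $p$ we answer as if the remaining matrix at the start of the phase were $G_p$, with its rows and columns permuted. In a test between nonzero magnitudes from different phases, the one from the earlier phase is treated as arbitrarily larger. If the strategy selects an inadmissible pivot, we stop.

The permutations are chosen during the first stage of the phase, by labeling the remaining lines with line numbers of $G_p$. When an unlabeled row or column is scanned, it receives the smallest unused row or column label. If the label of the line that contains its maximum is still unused, we give that label to any unlabeled line of the appropriate kind. The answers given so far then hold for every completion of the labeling.

Each scan increases the largest label in use by at most 2. Suppose the strategy selects an entry as pivot after fewer than $\lfloor k/2\rfloor$ scans in this stage. Labeling its two lines in the same way, if necessary, gives them labels at most $k-1$, so the pivot is inadmissible. We complete the labeling arbitrarily as soon as the strategy has selected a pivot or requests scan number $\lfloor k/2\rfloor$.

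*A matrix that gives these answers.* Let $\widehat G_p\in\mathbb R^{m\times m}$ be $G_p$ arranged according to the labels, with zeros in the lines eliminated before phase $p$. Set

$$B=\sum_p\delta^p\,\widehat G_p,$$

where the sum is over the phases played.

The terms after the $p$th vanish in the pivot rows and columns of phase $p$. Along the pivot sequence just played, the Schur complement of $B$ during phase $p$ is therefore exactly $\delta^p$ times the Schur complement of $\widehat G_p$, plus $\sum_{p'>p}\delta^{p'}\widehat G_{p'}$.

Every answer, and the admissibility of every pivot, is decided by finitely many strict inequalities, apart from comparisons of an entry with itself and comparisons of zeros. For small enough $\delta>0$, the strategy thus receives the same answers on (4.2) as it did from the adversary, and it selects the same pivots. These pivots are admissible by hypothesis. Hence all $Q$ phases are played, and the strategy makes at least $Q\lfloor k/2\rfloor$ scans. Throughout these phases the Schur complement of $A$ has order at least $n/2$. □

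## 5. Consequences

We return first to modified Cholesky factorization. The inequalities (3.3)–(3.8) of [6] describe when the perturbation vanishes, how large it can be, and how well conditioned the perturbed matrix is. They depend on the pivoting strategy only through the bound $|l_{ij}|\le2.781$. Theorem 3.2 therefore gives the following result.

**Corollary 5.1.** *Let Algorithm MC of* [6] *use Algorithm SR with the parameters (2.2). In exact arithmetic, inequalities (3.3)–(3.8) of* [6] *remain valid, and the total number of arithmetic operations and comparisons is at most $n^3/3+O(n^2\log^*n)$ for every symmetric matrix.*

The strategy also applies to nonsymmetric matrices, for which rook pivoting likewise has a cubic worst case.

**Corollary 5.2.** *Let $B\in\mathbb R^{n\times n}$ be nonsingular and let $1<\theta\le2$. In exact arithmetic, Gaussian elimination with a deterministic pivot search of $O(n^2\log^*n/(\theta-1))$ comparisons yields $P_1BP_2=LU$ with $|l_{ij}|\le\theta$ and $|u_{ij}|\le\theta|u_{ii}|$.*

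*Proof.* Apply Theorem 3.2 with $\alpha=1/4$, for which $\beta=4$, to the matrix (4.2). As noted there, each stage is an elimination step on $B$ whose pivot is within a factor $\theta$ of the largest magnitude in its row and in its column. □

Finally, Algorithm SR needs only the columns that it scans. It can therefore be used in a blocked factorization, where the trailing matrix is updated once every $b$ stages and a column is brought up to date only when it is scanned. Each scan then costs $O(nb)$ operations. For fixed $\theta$ the total overhead is $O(bn^2\log^*n)$.

## 6. Concluding remarks

The choice between the Bunch–Kaufman and BBK strategies has been a choice between a search that is always cheap and a factor $L$ that is always bounded. Algorithm SR has both properties, with a worst-case search cost within a factor $O(\log^*n)$ of the former and a slightly better bound on $L$ than the latter. Both changes to the BBK strategy are needed. The example in section 2 shows that a threshold alone leaves the worst case cubic, and Theorem 4.1 shows that memory alone does too, for every scan strategy.

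We have not tested the strategy numerically, and on typical matrices, where the BBK search is already short, we would not expect it to save time. In floating point arithmetic the admissibility tests still control the multipliers, and the exponent range places its own limit on the length of a threshold search. Our count does not depend on the range of the entries, but its proof uses (2.1) exactly and we have not extended it to include rounding errors.

We do not know whether the factor $\log^*n$ can be removed. It arises because the estimates (3.5) and (3.6) lose powers of $R$, which prevents us from using a constant block length in Lemma 3.1(b).

## References

[1] J. O. Aasen, *On the reduction of a symmetric matrix to tridiagonal form*, BIT, 11 (1971), pp. 233–242.

[2] C. Ashcraft, R. G. Grimes, and J. G. Lewis, *Accurate symmetric indefinite linear equation solvers*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 513–561.

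[3] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France, 111 (1983), pp. 429–448.

[4] J. R. Bunch and L. Kaufman, *Some stable methods for calculating inertia and solving symmetric linear systems*, Math. Comp., 31 (1977), pp. 163–179.

[5] J. R. Bunch and B. N. Parlett, *Direct methods for solving symmetric indefinite systems of linear equations*, SIAM J. Numer. Anal., 8 (1971), pp. 639–655.

[6] S. H. Cheng and N. J. Higham, *A modified Cholesky algorithm based on a symmetric indefinite factorization*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 1097–1110.

[7] H.-r. Fang and D. P. O'Leary, *Modified Cholesky algorithms: A catalog with new approaches*, Math. Program., 115 (2008), pp. 319–349.

[8] Y. Feng, J. Xiao, and M. Gu, *Randomized complete pivoting for solving symmetric indefinite linear systems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1616–1641; arXiv:1710.00125.

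[9] L. V. Foster, *The growth factor and efficiency of Gaussian elimination with rook pivoting*, J. Comput. Appl. Math., 86 (1997), pp. 177–194.

[10] P. E. Gill, W. Murray, and M. A. Saunders, *SNOPT: An SQP algorithm for large-scale constrained optimization*, SIAM Rev., 47 (2005), pp. 99–131.

[11] D. C. Llewellyn, C. Tovey, and M. Trick, *Local optimization on graphs*, Discrete Appl. Math., 23 (1989), pp. 157–178.

[12] F. Murtagh, *A survey of recent advances in hierarchical clustering algorithms*, Comput. J., 26 (1983), pp. 354–359.

[13] J. H. Wilkinson, *Error analysis of direct methods of matrix inversion*, J. Assoc. Comput. Mach., 8 (1961), pp. 281–330.
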